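\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\Ms}{\B{M}^*}
\newcommand{\uu}{\B{u}_1}
\newcommand{\uh}{\hat{\B{u}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sd}{\mathrm{sd}}

\title{The Computational Threshold for Sparse PCA\\ with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much noise an efficient algorithm can tolerate when it recovers the sparse leading eigenvector of a symmetric matrix from a random subset of its entries. The $d\times d$ matrix may have any rank. Its leading eigenvector has $s<\sqrt d$ nonzero entries, its spectral gap is $\gamma$, and its rows have norm at most $R$. Each entry is seen with probability $p$, with independent centered noise of unknown law and variance at most $\sigma^2$. Put $\Delta=p\gamma^2/R^2$. Up to arbitrarily small powers of $d$, we give a polynomial-time algorithm whenever
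\[
\Delta>1\qquad\text{and}\qquad \sigma^2<\frac{p\gamma^2}{d}\Big(\frac{d}{s^2}\Big)^{\log\Delta/\log s}.
\]
The first condition is necessary for every estimator, and low-degree tests fail beyond the second. The usual $l_1$ semidefinite program can fail already at $\sigma^2\approx p\gamma^2/d$. We also obtain matching bounds for all subexponential running times, up to the information-theoretic limit. For incoherent matrices the algorithm recovers the support exactly.
\end{abstract}

\section{Introduction}

Sparse principal component analysis (PCA) looks for a leading eigenvector that involves few variables. Such a vector is easy to interpret, and it can be estimated in dimensions where ordinary PCA is inconsistent \citep{JL09}. For complete data and Gaussian noise, the value of sparsity is well understood. Let $d$ be the dimension, $s\ll\sqrt d$ the sparsity, $\gamma$ the spectral gap and $\sigma^2$ the noise variance per entry. Ignoring logarithms, ordinary PCA works up to $\sigma^2=\gamma^2/d$, thresholding and semidefinite programming work up to $\gamma^2/s^2$, and exhaustive search works up to $\gamma^2/s$ \citep{AW09,DM16}. The middle level is believed to be the limit of polynomial time \citep{BR13,BBH18}, and subexponential algorithms interpolate between the last two \citep{DKWB24}.

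Less is known when entries are missing. After the early work of \citet{Lou13} and \citet{KDM15}, \citet{LSH22} proposed a general model. The true matrix has arbitrary rank, only its leading eigenvector is sparse, and each entry is observed with probability $p$. Of the noise, one knows only the mean, the variance and a bound. They proved that the $l_1$-penalized semidefinite program (SDP) of \citet{dAEJL07} can recover the support exactly, and later treated deterministic patterns \citep{LSH23}. Their conditions are strong. For a rank-one matrix whose nonzero entries have order one, they need $p\to1$ and $\sigma^2\lesssim 1/(s^3d)$, and they point out that the noise condition is only sufficient. This leaves the basic question of how much missingness and noise \emph{any} efficient method can bear in this model.

One might expect missing entries simply to replace $\sigma^2$ by $\sigma^2/p$. We find that the polynomial-time threshold behaves differently. Let $R$ bound the row norms of the true matrix and put $\Delta=p\gamma^2/R^2$. For a flat rank-one matrix, $\Delta=ps$ is the number of observed signal entries in a row of the support. The threshold is
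\begin{equation}\label{eq:headline}
\sigma^2\approx\frac{p\gamma^2}{d}\Big(\frac{d}{s^2}\Big)^{\varphi},\qquad \varphi=\frac{\log\Delta}{\log s}.
\end{equation}
With complete data, sparsity gains a factor $d/s^2$ over ordinary PCA. With incomplete data it gains only the power $\varphi$ of that factor. In particular, the ambient dimension re-enters the threshold polynomially.

The exponent in \eqref{eq:headline} comes from the log-density threshold of \citet{BCCFV10} for the densest subgraph problem. That paper and the lower bounds of \citet{DMW23} and \citet{JPRX23} are the closest earlier work. They concern graphs in which the object sought is a densest subgraph. Here it need not be one. The true matrix can have many other dense blocks, with arbitrary signs and magnitudes, and only an eigenvalue inequality singles out the support. Our main step is to apply a log-density search to a \emph{candidate for the noise}, inside an eigenvalue minimization. Other extensions of sparse PCA allow symmetric heavy-tailed noise \citep{dONNS23,Nov23}, sparse noise \citep{DFW26}, or a non-spiked covariance \citep{KSTZ26}. In those models no part of the signal is erased.

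Section~\ref{sec:main} gives the guarantee of our algorithm (Theorem~\ref{thm:upper}) and the matching lower bound (Theorem~\ref{thm:lower}), for every running time from polynomial to exhaustive search. The lower bound is unconditional for a class of statistics that contains low-degree polynomials. For general polynomial-time algorithms it is conditional on a standard conjecture (Proposition~\ref{prop:dks}). Corollaries~\ref{cor:general} and~\ref{cor:rankone} specialize these results. In the rank-one example above, with $s=d^\beta$, the threshold for exact support recovery is $\sigma^2\approx p^{1/\beta-1}$. Section~\ref{sec:numbers} compares the exponents.

\section{Preliminaries}

\subsection{Notation}

Matrices and vectors are bold, and $[d]=\{1,\dots,d\}$. We write $\|\B A\|_2$, $\|\B A\|_F$, $\|\B A\|_{\max}$ and $\|\B A\|_{1,1}$ for the spectral, Frobenius, entrywise maximum and entrywise $l_1$ norms. The largest Euclidean row norm is $\|\B A\|_{2,\infty}$, and $\circ$ is the entrywise product. For $S,T\subseteq[d]$, put $\B A(S,T)=\sum_{i\in S,j\in T}A_{i,j}$. A graph is a symmetric $0/1$ matrix, with loops allowed, and $\Gamma(S)$ is the set of neighbors of $S$. Indicators are written $\ind\{\cdot\}$ and standard deviations $\sd$. Constants may depend on the fixed number $\nu$ below, and $d$ is always sufficiently large in terms of $\nu$.

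\subsection{Model}\label{sec:model}

Let $\Ms\in\mathbb R^{d\times d}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\uu$ be its leading unit eigenvector and $J$ the support of $\uu$. We say that $\Ms\in\mathcal M(s,\gamma,R,L)$ if
\[
|J|\le s,\qquad \lambda_1-\lambda_2\ge\gamma,\qquad \|\Ms\|_{2,\infty}\le R,\qquad \|\Ms\|_{\max}\le L .
\]
The value $L=\infty$ is allowed. Nothing else is assumed about the other eigenvectors or about the entries outside $J\times J$.

\paragraph{Incomplete and noisy observation}
We observe the symmetric matrix with entries
\[
M_{i,j}=\delta_{i,j}(M^*_{i,j}+\epsilon_{i,j}),\qquad i\le j .
\]
All the variables $\delta_{i,j}$ and $\epsilon_{i,j}$ are independent, with $\delta_{i,j}\sim Ber(p)$, $\E\epsilon_{i,j}=0$ and $\E\epsilon_{i,j}^2\le\sigma^2$. The set of observed positions is $\Omega$. This is the model of \citet{LSH22}, except that the noise need not be bounded and its variances need not be equal.

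\section{Main Results}\label{sec:main}

The estimator of \citet{LSH22} is the support of the diagonal of a solution of
\begin{equation}\label{eq:sdp}
\max_{\B X\succeq0,\ tr(\B X)=1}\ \langle\B M,\B X\rangle-\rho\|\B X\|_{1,1}.
\end{equation}
The dual problem minimizes $\lambda_1(\B M-\B N)$ over the box $\|\B N\|_{\max}\le\rho$, so the SDP describes the noise by a box. A box that contains the large noise entries can be wide enough to cancel the signal. Appendix~\ref{app:sdp} shows that \eqref{eq:sdp} can fail for every $\rho$ just above $\sigma^2=p\gamma^2/d$.

We describe the noise more precisely: its large entries form a sparse random graph, which has no dense subgraph. This gives exponentially many linear constraints. We do not check them all. A restricted search either finds a violated constraint or proves that the current $\B N$ has little effect on $\uu$. The algorithm alternates this search with eigenvector computations. It is stated in full in Appendix~\ref{app:upper}.

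\begin{definition}[Coherence and threshold]
Put $\mu=\min\{L/\gamma,\ R^2/\gamma^2\}$ and $\Delta=p/\mu$. For $1\le D\le s$, put
\[
\sigma_D^2=\frac{p\gamma^2}{d}\Big(\frac{dD}{s^2}\Big)^{\varphi_D},\qquad
\varphi_D=\min\Big\{1,\ \frac{\log\Delta}{\log(s/D)}\Big\},
\]
with the convention $\varphi_s=1$.
\end{definition}

The parameter $D$ sets the running time, and $D=1$ means polynomial time. Fix $\nu\in(0,1/10)$. In the two theorems we assume
\begin{equation}\label{eq:standing}
d^{\nu}\le s\le d^{1/2-\nu},\qquad p\gamma^2\ge d^{\nu}R^2 .
\end{equation}
In particular $\Delta\ge d^\nu$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}, let $1\le D\le sd^{-\nu}$ be an integer, and put $c=\nu^2/100$. There is a randomized algorithm with input $\B M$ and $(p,s,\gamma,R,L,D,\nu)$ and running time $d^{O(D)}$ that has the following property. Let $\Ms\in\mathcal M(s,\gamma,R,L)$, and suppose that
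\[
\sigma^2\le d^{-\nu}\sigma_D^2\qquad\text{and}\qquad\|\uu\|_\infty\le\sqrt s/D .
\]
Then, with probability at least $1-1/d$, it returns a unit vector $\uh$ and a set $\hat J$ such that
\begin{itemize}
\item[(a)] $\langle\uh,\uu\rangle^2\ge1-d^{-c}$;
\item[(b)] $\hat J=J$, provided that $\min_{i\in J}|u_{1,i}|\ge d^{-c}\min\{R,L\sqrt s\}/\gamma$.
\end{itemize}
\end{theorem}

The condition on $\|\uu\|_\infty$ is automatic for $D\le\sqrt s$. In polynomial time, part (a) therefore holds for every sparse eigenvector.

For the converse we use the low-degree framework, with the notion of separation of \citet{BEHSWZ22}. Our class of statistics is a variant of the low coordinate degree functions of \citet{Kun24}.

\begin{definition}[Order]
A statistic has \emph{order} at most $k$ if it is a sum of square-integrable functions, each of which depends only on the restriction of $(\B M,\Omega)$ to some $V\times V$ with $|V|\le k$.
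\end{definition}

A polynomial of degree $k$, applied after any entrywise transformation, has order at most $2k$. Such statistics are the usual proxy for algorithms with running time $\exp(\tilde O(k))$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing} and $\mu\ge16/s$. Let $1\le D\le s$ and $\sigma^2\ge d^\nu\sigma_D^2$, and put $c=\nu^3/20$. There exist a noise law of variance $\sigma^2$, common to all entries, and a random matrix $\Ms$ with the following properties. With probability $1-o(1)$, $\Ms\in\mathcal M(s,\gamma,R,L)$ and $\|\uu\|_\infty=O(s^{-1/2})$. Let $\PP$ be the law of $(\B M,\Omega)$, and let $\QQ$ be its law when $\Ms$ is replaced by $\B0$.
\begin{itemize}
\item[(a)] Every statistic $f$ of order at most $Dd^c$ satisfies
\[
|\E_\PP f-\E_\QQ f|\le d^{-c}\,(\sd_\PP f+\sd_\QQ f).
\]
If $D=s$, this holds for every square-integrable $f$.
\item[(b)] Suppose that an estimator achieves $\langle\uh,\uu\rangle^2=\Omega(1)$ with probability $1-o(1)$ when the coordinates of $\Ms$ are randomly permuted. Then one call to it distinguishes $\PP$ from $\QQ$ with error probability $o(1)$.
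\end{itemize}
\end{theorem}

Every nonempty class has $\mu\gtrsim1/s$, so the assumption on $\mu$ costs only a constant. For $D=s$, the theorem shows that no estimator works beyond $\sigma_s^2=p\gamma^2/s$. For $D=1$ we can add a reduction. The \emph{log-density conjecture} concerns the random planted model of \citet{BCCFV10}. Fix $\beta\in(0,1/2)$ and $0<\alpha'<\alpha<1$. It states that no polynomial-time test distinguishes, with vanishing error, $G(n,n^{\alpha-1+o(1)})$ from the same graph in which $k=n^{\beta+o(1)}$ random vertices instead span $G(k,k^{\alpha'-1+o(1)})$.

\begin{proposition}\label{prop:dks}
Let $s=d^{\beta+o(1)}$ and $\Delta=s^{\varphi+o(1)}$ with fixed $\beta\in(0,1/2)$ and $\varphi\in(0,1)$. Let $\mu\ge32/s$ and $\sigma^2\ge d^\nu\sigma_1^2$. Under the log-density conjecture, no polynomial-time algorithm whose only data are $\B M$ achieves $\langle\uh,\uu\rangle^2=\Omega(1)$ with probability $1-o(1)$ uniformly over the model.
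\end{proposition}

Like the SDP, our algorithm uses only $\B M$. Theorem~\ref{thm:lower} also covers methods that are given $\Omega$.

We now read the results in two scenarios:
\begin{itemize}
\item[(s1)] the true matrix is constrained only through its sparsity, gap and row norms;
\item[(s2)] the true matrix has entries of size $O(1)$ and a gap of order $s$.
\end{itemize}
In both, $s=\lfloor d^\beta\rfloor$ for a fixed $\beta\in(0,1/2)$.

\begin{corollary}\label{cor:general}
Let $L=\infty$ and $16/s\le R^2/\gamma^2\le1$. Write $p\gamma^2/R^2=s^\varphi$ and $\sigma^2=d^{\theta}\,p\gamma^2/d$ with fixed $\varphi$ and $\theta$.
\begin{itemize}
\item[(i)] If $\varphi<0$, no estimator of $\uu$ is consistent, even without noise.
\item[(ii)] If $\varphi>0$ and $\theta<\varphi(1-2\beta)$, then $\uu$ can be estimated consistently in polynomial time.
\item[(iii)] If $\varphi>0$ and $\theta>\varphi(1-2\beta)$, statistics of order $d^{\Omega(1)}$ fail, in the sense of Theorem~\ref{thm:lower}.
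\item[(iv)] If $\varphi>0$ and $\|\uu\|_\infty=O(s^{-1/2})$, consistent estimation with unlimited time is possible for $\theta<1-\beta$ and impossible for $\theta>1-\beta$.
\end{itemize}
\end{corollary}

\paragraph{Conditions on the true matrix and on $p$}
The blocks $\Ms_{J^c,J}$ and $\Ms_{J^c,J^c}$ need no separate conditions, and their entries may be as large as those of $\Ms_{J,J}$. Coherence and missingness affect the exponent only through $\Delta$. For incoherent matrices, $p$ may be almost as small as $1/s$.

\begin{corollary}\label{cor:rankone}
Suppose that $\|\Ms\|_{\max}=O(1)$, $\lambda_1-\lambda_2=\Omega(s)$, $\min_{i\in J}|u_{1,i}|=\Omega(s^{-1/2})$ and $\|\Ms\|_{2,\infty}^2\le d^{-\nu}ps^2$. If
\[
\sigma^2\le d^{-\nu}\,p^{1/\beta-1},
\]
then $J$ can be recovered exactly in polynomial time with probability at least $1-1/d$. Conversely, if $ps\ge d^\nu$ and $\sigma^2\ge d^\nu p^{1/\beta-1}$, statistics of order $d^{\Omega(1)}$ fail already for $\Ms=\B1_J\B1_J^\top$.
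\end{corollary}

\paragraph{Conditions on the noise}
This scenario contains the rank-one example of \citet{LSH22}, where the noise is bounded by $B=O(1)$. Such a bound does not move the threshold when $p$ is polynomially small. Near the threshold, $\sigma^2$ is then polynomially small too. The two-sided geometric noise used in Appendix~\ref{app:lower} is then $O(1)$ at all positions with probability $1-o(1)$, so Theorem~\ref{thm:lower}(b) also applies to estimators that require bounded noise.

\section{Numerical Illustration}\label{sec:numbers}

Table~\ref{tab} evaluates our formulas for flat rank-one matrices in scenario (s2). There, up to constants, $\sigma_D^2=(pD)^{\log(d/s)/\log(s/D)}$ for $D\le1/p$, and $\sigma_D^2=pD$ for larger $D$. At $p=1$ this is the tradeoff that \citet{DKWB24} found for Gaussian noise. We report no simulations. The exponent in our running time is large, and the algorithm is meant to locate the threshold.

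\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$s$ & $p$ & SDP fails above & polynomial time & $D=s^{1/4}$ & unlimited time\\
\midrule
$d^{1/4}$ & $1$ & $-1/2$ & $0$ & $1/16$ & $1/4$\\
$d^{1/4}$ & $d^{-1/8}$ & $-5/8$ & $-3/8$ & $-1/4$ & $1/8$\\
$d^{1/3}$ & $d^{-1/6}$ & $-1/2$ & $-1/3$ & $-2/9$ & $1/6$\\
$d^{1/10}$ & $d^{-1/20}$ & $-17/20$ & $-9/20$ & $-3/10$ & $1/20$\\
\bottomrule
\end{tabular}
\caption{Critical values of $\log\sigma^2/\log d$.}\label{tab}
\end{table}

\section{Concluding Remarks}

We have given matching algorithms and low-degree lower bounds for sparse PCA of a general matrix with missing entries and finite-variance noise. The bounds determine exponents, and leave subpolynomial factors open. Three further questions remain. We have shown that $p\gamma^2\gtrsim R^2$ is necessary only when there is no separate bound on the entries. When $\min\{R,L\sqrt s\}$ is much larger than $\gamma/\sqrt s$, we obtain consistent estimation at the threshold, but not exact support recovery in general. Finally, it would be useful to reach \eqref{eq:headline} with a practical algorithm.

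\newpage
\appendix

\noindent In the appendices $\ell=\log^2d$. We use the scalar inequalities of Hoeffding and Bernstein, and the following two standard bounds.
\begin{itemize}
\item \emph{Chernoff.} If $X$ is a sum of independent variables with values in $[0,B]$, each of the events $X>2\E X+Br$ and $\E X>2X+Br$ has probability at most $e^{-c_0r}$, for an absolute constant $c_0>0$.
\item \emph{Matrix Bernstein} \citep{Tro12}. Let $\B X$ be symmetric, of size at most $d$, with independent centered entries on and above the diagonal. If $|X_{i,j}|\le B$ and $\max_i\sum_j\E X_{i,j}^2\le v$, then $\|\B X\|_2\le C(\sqrt{v\log d}+B\log d)$ with probability at least $1-d^{-10}$.
\end{itemize}

\section{An example on which the SDP fails}\label{app:sdp}

Let $|J|=s\le\sqrt d$. Let $M^*_{i,j}=1$ for distinct $i,j\in J$, and let all other entries be zero, so that the gap is $s-1$. Let the noise vanish on $J\times J$ and on the diagonal. Elsewhere let it equal $1$ or $-1$ with probability $\sigma^2/2$ each, and $0$ otherwise.

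\begin{proposition}
Suppose that $ps\ge d^\nu$ and $d^\nu ps^2/d\le\sigma^2\le1$. With probability $1-o(1)$, for every $\rho\ge0$, problem \eqref{eq:sdp} has an optimal solution whose diagonal is not supported in $J$.
\end{proposition}

\begin{proof}
The objective equals $-\rho+\sum_{i\ne j}(M_{i,j}X_{i,j}-\rho|X_{i,j}|)$. If $\rho\ge1$, every feasible diagonal matrix is optimal. Let $\rho<1$. With high probability, each row of $\B M_{J,J}$ has at most $2ps$ nonzero entries. Since $2|X_{i,j}|\le X_{i,i}+X_{j,j}$, every feasible matrix supported on $J\times J$ has value at most $-\rho+2(1-\rho)ps$.

Put $\B A=\B M_{J^c,J^c}$ and $v=pd\sigma^2\ge d^\nu(ps)^2$. With high probability, $\|\B A\|_F^2\ge dv/2$ and $\|\B A\|_2\le C\sqrt{v\log d}$. The matrix $(\B I+\B A/\|\B A\|_2)/(d-s)$, placed on $J^c\times J^c$, is feasible. Its value is
\[
-\rho+(1-\rho)\frac{\|\B A\|_F^2}{(d-s)\|\B A\|_2}\ \ge\ -\rho+\frac{1-\rho}{2C}\sqrt{\frac v{\log d}}\ >\ -\rho+2(1-\rho)ps.\qedhere
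\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Levels and constraints}

Rescale the data so that $p\gamma=1$. Put
\[
\eta=\frac{\nu^2}4,\qquad b=\frac{\log(s/D)}{\log(d/D)},\qquad \Delta_*=\min\Big\{\Delta,\frac sD\Big\},\qquad h=\frac{d^{-\eta}D}{s},\qquad H=\frac{d^\eta}{\Delta_*}.
\]
Then $\nu\le b\le1/2$, $\Delta_*\ge d^\nu$ and $d^{2\eta}h\le H\le d^{\eta-\nu}$. Since $dD/s^2=(s/D)^{1/b-2}$, the hypotheses give
\begin{equation}\label{eq:scaled}
pR^2\le d^{-\nu},\qquad p\sigma^2\le d^{-1-\nu}\Delta_*^{1/b-2}\le d^{-\nu}D/s^2\le h^2/D .
\end{equation}

Let $Y_{i,j}=M_{i,j}\ind\{|M_{i,j}|\le H\}$. A \emph{level} is a number $w\in\{H,H/2,H/4,\dots\}$ with $w>h/2$. There are $O(\log d)$ levels. Position $(i,j)$ belongs to level $w$ if $w/2<|Y_{i,j}|\le w$. Let $\mathcal B$ be the set of symmetric matrices with entries in $[0,1]$ that vanish at all positions belonging to no level. For $\B F\in\mathcal B$, let $\B F^w$ be its restriction to level $w$.

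Put $q_w=d^{-1}(d^{-2\eta}/w)^{1/b}$. Since $1/w\ge d^{-\eta}\Delta_*$, we have
\begin{equation}\label{eq:q}
q_wd\ge1,\qquad 9p\sigma^2/w^2\le9d^{-\nu+3\eta/b}q_w\le q_w .
\end{equation}

Let $\mathcal S$ be the set of vectors in $\{-1,0,1\}^d$ with at most $D$ nonzero entries. We use two families of linear inequalities, each with a factor $\kappa$. The first constrains small noise entries:
\begin{equation}\label{eq:C1}
\B x^\top\B Z\B x'\le\kappa hD\qquad(\B x,\B x'\in\mathcal S).
\end{equation}
For $D=1$ this is the box of the SDP. The second constrains the positions of large noise entries, and has a density parameter $q$:
\begin{equation}\label{eq:C2}
\B G(S,T)\le\kappa\big(|S|+|T|+q|S||T|\big)\quad(S,T\subseteq[d]),\qquad \B G(\{i\},[d])\le\kappa qd\quad(i\in[d]).
\end{equation}

The next three lemmas are proved in Appendix~\ref{app:other}.

\begin{lemma}[Sampling]\label{lem:sample}
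Let $\B G$ be a graph with independent edges and mean $\B F$, and let $\B x$ be a fixed nonnegative unit vector. With probability at least $1-d^{-20}$, for all $S$, $T$ and $i$,
\begin{gather*}
\B G(S,T)\le2\B F(S,T)+\ell(|S|+|T|),\qquad \B G(\{i\},[d])\le2\B F(\{i\},[d])+\ell,\\
\B x^\top\B F\B x\le2\B x^\top\B G\B x+\ell .
\end{gather*}
\end{lemma}

\begin{lemma}[Decomposition]\label{lem:decomp}
With probability $1-O(d^{-10})$, we have $\sum_{j\in J}Y_{i,j}^2\le d^{-2\eta}$ for all $i$, and there are symmetric matrices such that
\[
\B Y=p\Ms+\B W+\B Z^*+\B Y\circ\B F^*,\qquad \|\B W\|_2\le13d^{-\eta},\qquad\|\B Z^*\|_{\max}\le1 .
\]
Here $\B Z^*$ satisfies \eqref{eq:C1} with $\kappa=\ell$. The matrix $\B F^*\in\mathcal B$ is a graph, and its restriction to each level $w$ satisfies \eqref{eq:C2} with $q=q_w$ and $\kappa=2\ell$.
\end{lemma}

\begin{lemma}[Search]\label{lem:search}
Let $q\ge1/d$, $\kappa\ge1$ and $\tau\in\mathbb N$, and suppose that $\Lambda:=64\kappa^2d^{2/\tau}(qd)^b<s/D$. There is a procedure that takes a graph $\B G$, runs in time $d^{O(\tau D)}$, and either returns a violated inequality of \eqref{eq:C2} or accepts. If it accepts, then for every $K$ with $|K|\le s$ and all $K_1,K_2\subseteq K$,
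\[
\B G(K_1,K_2)\le\max\{\Lambda,4\sqrt{\kappa g}\}\sqrt{|K_1||K_2|},\qquad\text{where } g=\max_{i\in K}\B G(\{i\},K).
\]
\end{lemma}

\subsection{The algorithm}

Start from $\B Z=\B F=\B0$. All projections are Euclidean, in the space of symmetric matrices. A round has three steps.
\begin{enumerate}
\item If $\B Z$ violates an inequality of \eqref{eq:C1} with $\kappa=2\ell$, project $\B Z$ onto the half-space given by the same inequality with $\kappa=\ell$, and end the round.
\item For each level $w$, draw a graph $\B G_w$ with independent edges and mean $\B F^w$. Run the search on it with $q=q_w$, $\kappa=7\ell$ and $\tau=\lceil4/\eta\rceil$. Suppose that it returns an inequality for some $w$. Then project $\B F$ onto the half-space where $\B F^w$ satisfies that inequality with $\kappa=2\ell$, project the result onto $\mathcal B$, and end the round.
\item Put $\B N=\B Z+\B Y\circ\B F$, and record a leading unit eigenvector $\B v$ of $\B Y-\B N$. Add $\B v\B v^\top/d$ to $\B Z$. Add $\B Y\circ\B v\B v^\top/d$ to $\B F$, and project $\B F$ onto $\mathcal B$.
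\end{enumerate}
Stop when $d^4$ vectors have been recorded, or abort after $d^6$ rounds. Return a leading unit eigenvector $\uh$ of the average $\bar{\B X}$ of the matrices $\B v\B v^\top$.

The hypothesis of Lemma~\ref{lem:search} holds in step 2, because $(q_wd)^b=d^{-2\eta}/w$ gives $\Lambda\le d^{-\eta}/(4w)<s/D$. The running time is $d^{O(D)}$. We describe the algorithm in exact arithmetic; eigenvectors whose Rayleigh quotients are within $1/d$ of the maximum would serve equally well. The scheme is online gradient descent \citep{Zin03} with approximate projections, in the spirit of \citet{KKL09}. The spectral gap enters as in the curvature lemma of \citet{VCLR13}.

\subsection{Proof of part (a)}

Condition on data that satisfy Lemma~\ref{lem:decomp}. By a union bound, we may also assume that every graph drawn in step 2 satisfies Lemma~\ref{lem:sample} with $\B x=|\uu|$, the vector of absolute values.

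\emph{An accepted $\B N$ has little effect on $\uu$.} Consider a round that reaches step 3. The vector $D\uu/\sqrt s$ has maximum norm at most $1$ and $l_1$ norm at most $D$, so it lies in the convex hull of $\mathcal S$. Hence
\[
|\uu^\top\B Z\uu|\le\frac s{D^2}\cdot2\ell hD=2\ell d^{-\eta}.
\]
Every edge of $\B G_w$ has $|Y_{i,j}|>w/2$. For $K=J$, Lemma~\ref{lem:decomp} therefore gives $g\le4d^{-2\eta}/w^2$, and Lemma~\ref{lem:search} gives
\[
\B G_w(K_1,K_2)\le22\sqrt\ell\,d^{-\eta}w^{-1}\sqrt{|K_1||K_2|}\qquad(K_1,K_2\subseteq J).
\]
Let $x_1\ge x_2\ge\cdots$ be the entries of $|\uu|$ in decreasing order. Then $|\uu|=\sum_k(x_k-x_{k+1})\B1_{J_k}$, where $J_k\subseteq J$ indexes the $k$ largest entries. Moreover,
\[
\sum_k(x_k-x_{k+1})\sqrt k\le\sum_k x_k/\sqrt k\le\sqrt{1+\log s}.
\]
Thus $w|\uu|^\top\B G_w|\uu|\le22\ell d^{-\eta}$. By Lemma~\ref{lem:sample} and $w\le d^{-\eta}$, we get $w|\uu|^\top\B F^w|\uu|\le45\ell d^{-\eta}$. Summing over the levels gives
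\begin{equation}\label{eq:small}
|\uu^\top\B N\uu|\le\ell^2d^{-\eta}.
\end{equation}
The search would accept each level of $\B F^*$, since no inequality is violated. So \eqref{eq:small} also holds for $\B N^*=\B Z^*+\B Y\circ\B F^*$.

\emph{Progress.} Put $\zeta=3\ell^2d^{-\eta}$. Recall that $\B v$ is a leading eigenvector of $\B Y-\B N$, and that $\B Y-\B N^*=p\Ms+\B W$. Therefore
\begin{align}
\B v^\top(\B N^*-\B N)\B v&\ge\uu^\top(\B Y-\B N)\uu-\B v^\top(p\Ms+\B W)\B v\nonumber\\
&\ge p(\lambda_1-\B v^\top\Ms\B v)-\zeta\ \ge\ 1-\langle\uu,\B v\rangle^2-\zeta.\label{eq:progress}
\end{align}
Let $\Phi=\|\B Z-\B Z^*\|_F^2+\|\B F-\B F^*\|_F^2$. Initially $\Phi\le2d^2$, and projection onto $\mathcal B$ never increases $\Phi$. By \eqref{eq:progress} and $H\le1$, step 3 changes $\Phi$ by at most
\begin{equation}\label{eq:step3}
-\frac2d\Big(1-\langle\uu,\B v\rangle^2-\zeta-\frac1d\Big)\le\frac2d .
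\end{equation}

In steps 1 and 2 the half-space contains $\B Z^*$ or $\B F^*$. So $\Phi$ falls by at least the squared distance from the current point to that half-space. In step 1 this distance is at least $\ell h\ge1/d$. In step 2, $\B G_w$ violates the inequality with $\kappa=7\ell$, so by Lemma~\ref{lem:sample} the matrix $\B F^w$ violates it with $\kappa=3\ell$. It then exceeds the bound with $\kappa=2\ell$ by at least $1$. The normal vector has norm at most $d$, so the distance is again at least $1/d$.

As $\Phi\ge0$, at most $d^2(2d^2+2d^3)$ rounds end in step 1 or 2, and the algorithm does not abort. Summing \eqref{eq:step3} over the $d^4$ recorded vectors gives $\uu^\top\bar{\B X}\uu\ge1-\zeta'$, where $\zeta'=\zeta+2/d$. Since $\bar{\B X}\succeq0$ has trace one, its other eigenvalues sum to at most $\zeta'$. Hence
\begin{equation}\label{eq:l2}
1-\langle\uh,\uu\rangle^2\le2\zeta'\le d^{-\nu^2/8}.
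\end{equation}

\subsection{Proof of part (b)}

Put $R_0=\min\{R,L\sqrt s\}$. On any $s$ columns, each row of $\Ms$ has norm at most $R_0$. Interlacing with a $2\times2$ principal submatrix gives $\lambda_2\ge-\sqrt2R$, so $\lambda_1\ge\gamma/2$. The eigenvector equation now yields
\begin{equation}\label{eq:flat}
s^{-1/2}\le\|\uu\|_\infty\le2R_0/\gamma\le2\sqrt p\,d^{-\nu/2}.
\end{equation}

Assign each pair $i\le j$ to one of two halves by a fair coin. This splits $\B M=\B M'+\B M''$ and $\Omega=\Omega'\cup\Omega''$. The matrix $\B M'$ satisfies our hypotheses with $p/2$ and $\nu/2$ in place of $p$ and $\nu$. Run the algorithm on $\B M'$, keep the $s$ entries of the output that are largest in absolute value, and clip them to $[-2R_0/\gamma,2R_0/\gamma]$. Call the result $\B x$. By \eqref{eq:l2} and \eqref{eq:flat}, for one choice of the sign of $\uu$,
\[
\|\B x-\uu\|_2=O(d^{-\nu^2/64}).
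\]
Let $T=pR_0d^{-\nu/2}$, let $\psi$ denote clipping to $[-T,T]$, and put $z_i=\frac2p\sum_j\psi(M''_{i,j}x_j)$.

Condition on $\Omega'$, $\B M'$ and $\B x$. Each position outside $\Omega'$ lies in $\Omega''$ independently with probability $p/(2-p)$, and its noise keeps its original law. We have $\sigma^2\le d^{-\nu}p\gamma^2/s$. With \eqref{eq:flat}, this gives
\[
\sum_j\E(M''_{i,j}x_j)^2\le p\big(R_0^2\|\B x\|_\infty^2+\sigma^2\big)\le8T^2 .
\]
Clipping thus changes the mean of the sum by at most $8T$. By Bernstein's inequality, with probability $1-O(d^{-10})$, for all $i$,
\[
z_i=\frac1{1-p/2}\sum_j\ind\{(i,j)\notin\Omega'\}M^*_{i,j}x_j+O(\ell R_0d^{-\nu/2}).
\]
The vector $\B x-\uu$ has at most $2s$ nonzero entries, so replacing $\B x$ by $\uu$ costs $O(R_0d^{-\nu^2/64})$. By Hoeffding's inequality over $\Omega'$, the resulting sum is $\lambda_1u_{1,i}+O(\ell R_0\|\uu\|_\infty)$ for all $i$, with probability $1-O(d^{-10})$. Therefore $\max_i|z_i-\lambda_1u_{1,i}|=o(d^{-c}R_0)$. Under the hypothesis of (b), $|\lambda_1u_{1,i}|\ge d^{-c}R_0/2$ on $J$. So $\hat J=\{i:|z_i|\ge d^{-c}R_0/4\}$ equals $J$. All failure probabilities together are less than $1/d$.\qed

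\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put
\[
m=\lfloor d/\log d\rfloor,\qquad \pi=\frac{16}{\mu s}\le1,\qquad t=\frac{\gamma\mu}8 .
\]
Then $t\pi s=2\gamma$ and $p\pi=16\Delta/s$. Choose an $s$-subset $K$ of $[m]$ uniformly. Let $\Ms$ equal $t\B A$ on $K\times K$ and vanish elsewhere, where $\B A$ is symmetric with independent $Ber(\pi)$ entries. Let the noise take the value $jt$, for $j\in\mathbb Z$, with probability proportional to $r^{|j|}$. Choose $r\in(0,1)$ so that its variance $2rt^2/(1-r)^2$ equals $\sigma^2$.

We need two lemmas, proved in Appendix~\ref{app:other}.

\begin{lemma}[Random block]\label{lem:block}
Let $\B A$ be a symmetric $s\times s$ matrix with independent entries in $[-1,1]$. Suppose that $\E|A_{i,j}|\le2\pi$, and that the off-diagonal entries have a common mean $(1+o(1))\pi$. With probability $1-o(1)$, the matrix $t\B A$, padded with zeros, lies in $\mathcal M(s,\gamma,R,L)$. Its leading eigenvector is supported on the block and has maximum norm $O(s^{-1/2})$.
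\end{lemma}

\begin{lemma}[Fractional moments]\label{lem:moment}
Let $K$ be a uniform $s$-subset of $[m]$. Under $\QQ$, let the observations at the pairs $i\le j$ be i.i.d. Under $\PP$, let those in $K\times K$ instead be drawn independently from a law with likelihood ratio $\LR$. For $k\le s$ and any $a_1,\dots,a_k\in[1,2]$, put
\[
\xi=\sum_{v=1}^k\binom mv\Big(\frac sm\Big)^{a_vv}\big(\E_\QQ\LR^{a_v}\big)^{v(v+1)/2}.
\]
If $\xi\le1/2$, every $f$ of order at most $k$ satisfies $|\E_\PP f-\E_\QQ f|\le2\sqrt\xi\,(\sd_\PP f+\sd_\QQ f)$. If $k=s$, this holds for every square-integrable $f$.
\end{lemma}

Lemma~\ref{lem:block} gives the stated properties of $\Ms$.

\emph{Proof of (a).} In our instance $\LR=1$ for a missing entry. For an observed value $jt$, we have $\LR=1+\pi(1/r-1)$ if $j\ge1$, and $\LR=1+\pi(r-1)$ if $j\le0$. The noise is positive with probability $r/(1+r)$. Hence
\[
\E_\QQ|\LR-1|\le2p\pi=\frac{32\Delta}s,\qquad \chi^2:=\E_\QQ(\LR-1)^2=\frac{p\pi^2(1-r)^2}r=\frac{8p\gamma^2}{s^2\sigma^2}.
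\]
For $x\ge0$ and $a\in[1,2]$, we have $x^a\le(2-a)x+(a-1)x^2$ and $x^a\le1+a(x-1)+|x-1|^a$. Together with H\"older's inequality, these give
\begin{equation}\label{eq:frac}
\E_\QQ\LR^a-1\le\min\big\{\chi^2,\ (32\Delta/s)^{2-a}(\chi^2)^{a-1}\big\}.
\end{equation}

Take $k=\min\{s,\lfloor Dd^c\rfloor\}$ and fix $v\le k$. As a function of $\log v$, the quantity $\log\sigma_v^2$ is increasing, with slope at most $1+\log d/\log\Delta\le1+1/\nu$. Therefore $\sigma^2\ge d^{\nu/2}\sigma_v^2$. Put
\[
b=\frac{\log(s/v)}{\log(d/v)},\qquad a=a_v=\frac1{1-b}+\frac{\nu^3}4,\qquad y=\frac{v\Delta}s .
\]
Since $1/(1-b)=\log(d/v)/\log(d/s)\le1/(1/2+\nu)$, we have $a\in[1,2]$. We claim that $v(\E_\QQ\LR^a-1)\le1$.

If $y\ge1$, then $\sigma_v^2=p\gamma^2v/s^2$. So $v\chi^2\le8d^{-\nu/2}$, and the claim follows from \eqref{eq:frac}.

If $y<1$, then $s/v>\Delta\ge d^\nu$, so $a-1\ge b\ge\nu$. In this case $\sigma_v^2=(p\gamma^2v/s^2)\,y^{1/b-2}$, and \eqref{eq:frac} gives
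\[
v(\E_\QQ\LR^a-1)\le(32y)^{2-a}\big(8d^{-\nu/2}y^{2-1/b}\big)^{a-1}\le32\,d^{-\nu^2/2}\,y^{a-(a-1)/b}.
\]
The last exponent equals $-(\nu^3/4)(1/b-1)\ge-\nu^2/4$. Since $y\ge1/d$, the claim follows again.

The claim gives $(\E_\QQ\LR^a)^{v(v+1)/2}\le e^v$. Also $(d/v)(s/d)^a=(s/d)^{\nu^3/4}\le d^{-\nu^3/8}$ and $(d/m)^a\le4\ell$. Using $\binom mv\le(ed/v)^v$, we obtain
\[
\xi\le\sum_{v\ge1}\big(4e^2\ell\,d^{-\nu^3/8}\big)^v\le d^{-\nu^3/9}.
\]
Part (a) now follows from Lemma~\ref{lem:moment}.

\emph{Proof of (b).} Permute the coordinates uniformly at random, run the estimator, and undo the permutation in its output $\uh$. Under $\PP$, we have $\sum_{i\le m}\hat u_i^2\ge\langle\uh,\uu\rangle^2=\Omega(1)$ with probability $1-o(1)$. Under $\QQ$, the permuted data are independent of the permutation, so this sum has mean $m/d=o(1)$. Comparing the sum with a small constant gives the test.\qed

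\section{Proof of Corollary \ref{cor:general}}

Here $\Delta=s^\varphi$ with $\varphi\le1$. For $\varphi>0$ we have $\sigma_1^2=d^{\varphi(1-2\beta)+o(1)}p\gamma^2/d$. Parts (ii) and (iii) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} with $D=1$ and $\nu$ small. For (iv), use Theorem~\ref{thm:upper} with $D=\lfloor sd^{-\nu}\rfloor$, for which $\sigma_D^2=p\gamma^2D/s^2$ when $\nu$ is small. For its converse, use Theorem~\ref{thm:lower} with $D=s$. Applied to indicators, part (a) of that theorem shows that the test in part (b) cannot exist.

For (i), put $k=\lceil\max\{\gamma^2/R^2,\log d\}\rceil\le s$, so that $pk\to0$. Let $\Ms=\gamma\uu\uu^\top$, where $\uu$ has independent uniform entries $\pm k^{-1/2}$ on $[k]$. This matrix is in the class. Call $i\in[k]$ isolated if no entry $(i,j)$ with $j\in[k]\setminus\{i\}$ is observed. Given the data, the signs at isolated indices remain independent and uniform. The expected fraction of other indices is at most $pk$. Every estimator therefore has $\E\langle\uh,\uu\rangle^2\le2pk+2/k\to0$.\qed

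\section{Proof of Corollary \ref{cor:rankone}}

Take $L=\Theta(1)$, $\gamma=\Theta(s)$ and $R^2=d^{-\nu}ps^2$. The class is nonempty, so $\mu=\Theta(1/s)$ and $\Delta=\Theta(ps)$. It follows that $\sigma_1^2=d^{o(1)}p^{1/\beta-1}$. Also $L\sqrt s/\gamma=O(s^{-1/2})$. So Theorem~\ref{thm:upper}(b) applies with $D=1$ and a smaller $\nu$.

For the converse, apply Theorem~\ref{thm:lower} with $\gamma=s/2$, $L=8$, $R^2=4s$, $D=1$ and a smaller $\nu$. Then $\mu=16/s$. The construction of Appendix~\ref{app:lower} has $\pi=t=1$, so $\Ms=\B1_J\B1_J^\top$.\qed

\section{Other Proofs}\label{app:other}

\subsection{Proof of Lemma \ref{lem:sample}}

Each random quantity in the lemma is a sum, over pairs $i\le j$, of independent variables in $[0,2]$. By the Chernoff bound, the inequality for nonempty $S$ and $T$ fails with probability at most $e^{-c_0\ell(|S|+|T|)/2}$. There are at most $d^{k_1+k_2}$ pairs of sets of sizes $k_1$ and $k_2$. Each of the other $d+1$ inequalities fails with probability at most $e^{-c_0\ell/2}$. Since $\ell=\log^2d$, a union bound completes the proof.\qed

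\subsection{Proof of Lemma \ref{lem:decomp}}

Let $F^*_{i,j}=1$ if $\delta_{i,j}=1$, $|M_{i,j}|\le H$ and $|\epsilon_{i,j}|>\max\{h,2|M^*_{i,j}|\}$. Otherwise let $F^*_{i,j}=0$. If $F^*_{i,j}=1$, then $h/2<|Y_{i,j}|\le\frac32|\epsilon_{i,j}|$. So the position belongs to some level $w$, and $|\epsilon_{i,j}|>w/3$. By Chebyshev's inequality and \eqref{eq:q}, each level of $\B F^*$ has independent edges of probability at most $q_w$. Lemma~\ref{lem:sample} gives \eqref{eq:C2} with $\kappa=2\ell$.

Dropping indices, the entries of $\B Y-\B Y\circ\B F^*$ are $\delta(M^*+\epsilon)I$, where
\[
I=\ind\big\{|\epsilon|\le\max\{h,2|M^*|\},\ |M^*+\epsilon|\le H\big\}.
\]
Write this matrix as $\B U+\B V$. Where $2|M^*|\le h$, put $U=\delta M^*I$ and $V=\delta\epsilon I$. Elsewhere put $V=0$. Then $|U|\le\delta\min\{3|M^*|,H\}$, $|V|\le h$ and $\E V^2\le p\sigma^2$. By the matrix Bernstein inequality and \eqref{eq:scaled},
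\[
\|\B U-\E\B U\|_2\le C\big(\sqrt{pR^2\log d}+H\log d\big)\le d^{-\eta}.
\]

Split the bias $\E(\B U+\B V)-p\Ms$ as $\B B_1+\B B_2$, where $\B B_1$ is the part at positions with $3|M^*|>H$. Note that $H\ge d^\eta\min\{L,R^2/\gamma\}$. If $L\le R^2/\gamma$, there are no such positions. Otherwise, the entries of $\B B_1$ are at most $4p|M^*|\le12p(M^*)^2/H$ in absolute value. Bounding the row sums gives $\|\B B_1\|_2\le12pR^2/H\le12d^{-\eta}$.

At the other positions, $I=0$ exactly when $|\epsilon|>\max\{h,2|M^*|\}$. Since $\E\epsilon=0$,
\[
\|\B B_2\|_{\max}\le\max_{i,j}\tfrac32\,p\,\E\big[|\epsilon_{i,j}|\,\ind\{|\epsilon_{i,j}|>h\}\big]\le\frac{3p\sigma^2}{2h}\le\frac{3h}{2D}.
\]
Put $\B W=\B U-\E\B U+\B B_1$ and $\B Z^*=\B V-\E\B V+\B B_2$. Then $\|\B W\|_2\le13d^{-\eta}$ and $\|\B Z^*\|_{\max}\le4h\le1$.

Fix $\B x,\B x'\in\mathcal S$. We have $\B x^\top\B B_2\B x'\le\frac32hD$. The variable $\B x^\top(\B V-\E\B V)\B x'$ is a sum of independent centered terms bounded by $4h$, with total variance at most $4D^2p\sigma^2\le4Dh^2$. By Bernstein's inequality it exceeds $\ell hD/2$ with probability $e^{-\Omega(\ell D)}$. Since $|\mathcal S|\le(2d+1)^D$, a union bound gives \eqref{eq:C1} with $\kappa=\ell$.

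Finally, the Chernoff bound and \eqref{eq:scaled} give, for all $i$,
\[
\sum_{j\in J}Y_{i,j}^2\le2(pR^2+ps\sigma^2)+\ell H^2\le d^{-2\eta}.
\]
Each of these steps fails with probability $O(d^{-10})$.\qed

\subsection{Proof of Lemma \ref{lem:search}}

The procedure adapts the backbone and hair steps of \citet{BCCFV10}, who also gave a subexponential version of their algorithm. We need a form that returns violated inequalities and controls unbalanced pairs of sets.

\emph{The procedure.} First check the degree inequalities in \eqref{eq:C2}. Call a set $S$ \emph{thin} if
\[
\B G(S',T)\le2\kappa(|S'|+|T|)\qquad\text{for all }S'\subseteq S,\ T\subseteq[d].
\]
Maximizing $\B G(S',T)-2\kappa(|S'|+|T|)$ is a minimum cut problem, so thinness can be tested in polynomial time. If $q|S|\le1$ and $S$ is not thin, the maximizer violates \eqref{eq:C2}, and we return it.

We grow a tree of depth $\tau$. Its nodes are pairs $(S,n)$ with $n\ge\max\{1,|S|\}$, and its root is $([d],d)$. A node is expanded as follows.
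\begin{itemize}
\item If $qn\le1$, check that $S$ is thin. The only child is $(\Gamma(S),\kappa qdn)$.
\item If $qn>1$, put $T=\{j:\B G(S,\{j\})>3\kappa qn\}$. If $q|T|>1$, then
\[
\B G(S,T)>3\kappa qn|T|\ge\kappa(n+|T|+qn|T|),
\]
and we return $(S,T)$. Otherwise check that $T$ is thin. The children are $(T,n)$ and the pairs $(S\cap\Gamma(U),3\kappa qDn)$ for all $U\subseteq[d]\setminus T$ with $|U|\le D$.
\end{itemize}
Each child satisfies the size requirement. The tree has $d^{O(\tau D)}$ nodes. We accept if no violation is found.

\emph{Correctness.} Suppose that the procedure accepts. Put $k_a=|K_a|$ for $a=1,2$, and assume that $e=\B G(K_1,K_2)>0$. Put $\theta=e/\sqrt{k_1k_2}$ and $r_a=e/(2k_a)$. Then $\theta^2=4r_1r_2$ and $r_a\le g/2$. If some $r_a<8\kappa$, then $\theta\le4\sqrt{\kappa g}$ and we are done. So let $r_1,r_2\ge8\kappa$, and suppose for a contradiction that $\theta>\Lambda$. Put $\theta'=\min\{\theta,s/D\}$, so that $\theta'>\Lambda$.

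Regard $K_1$ and $K_2$ as the two sides of a bipartite graph, and write $a'=3-a$. Repeatedly delete a vertex on side $a$ that has fewer than $r_a$ remaining neighbors. This removes fewer than $k_1r_1+k_2r_2=e$ edges. We are left with nonempty sets $C_a\subseteq K_a$ such that every vertex of $C_a$ has at least $r_a$ neighbors in $C_{a'}$.

For a node $(S,n)$ and a side $a$, define
\[
\Psi=\frac{|S\cap C_a|}{\sqrt{k_a}\,n^b}.
\]
We show that some child, with a suitable side, multiplies $\Psi$ by at least $\theta'/(64\kappa^2(qd)^b)$. Put $A=S\cap C_a$, and note that $r_a\sqrt{k_a/k_{a'}}=\theta/2$.

\emph{Case 1: $qn\le1$.} Put $B=\Gamma(S)\cap C_{a'}$. Since $S$ is thin,
\[
r_a|A|\le\B G(A,B)\le2\kappa(|A|+|B|),
\]
so $|B|\ge r_a|A|/(4\kappa)$. The child, with side $a'$, multiplies $\Psi$ by at least $\theta/(8\kappa(\kappa qd)^b)$.

\emph{Case 2: $qn>1$, and at least half the vertices of $A$ have at least $r_a/2$ neighbors in $B=T\cap C_{a'}$.} Let $A_1$ be the set of these vertices. Since $T$ is thin, $r_a|A_1|/2\le2\kappa(|A_1|+|B|)$. Hence $|B|\ge r_a|A|/(16\kappa)$. The child $(T,n)$, with side $a'$, multiplies $\Psi$ by at least $\theta/(32\kappa)$.

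\emph{Case 3: neither of the above.} At least half the vertices of $A$ have at least $r_a/2$ neighbors in $C_{a'}\setminus T$. Draw $D$ independent uniform elements of $K_{a'}$, and let $U$ consist of those outside $T$. For each such vertex of $A$, a single draw is a neighbor outside $T$ with probability at least $r_a/(2k_{a'})\ge\theta'/(4s)$. The vertex therefore lies in $\Gamma(U)$ with probability at least $1-e^{-D\theta'/(4s)}\ge D\theta'/(8s)$. So some $U$ satisfies $|A\cap\Gamma(U)|\ge|A|D\theta'/(16s)$. Since $(D/d)^b=D/s$, the corresponding child, with side $a$, multiplies $\Psi$ by at least
\[
\frac{D\theta'}{16s\,(3\kappa qD)^b}\ge\frac{\theta'}{48\kappa(qd)^b}.
\]

In every case the factor exceeds $d^{2/\tau}$. At the root $\Psi\ge1/d$, so some node at depth $\tau$ has $\Psi>d$. But $\Psi\le\sqrt s$ at every node, a contradiction.\qed

\subsection{Proof of Lemma \ref{lem:block}}

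We have $\pi s=16\Delta/p\ge d^\nu$. Let $\pi'$ be the common mean. With probability $1-o(1)$, every row of $\B A$ has $l_1$ norm at most $3\pi s$, and $\|\B A-\pi'\B1\B1^\top\|_2=O(\sqrt{\pi s\log d})$. Thus $\lambda_1(\B A)=(1+o(1))\pi s$, and all other eigenvalues are at most $d^{-\nu/3}\lambda_1(\B A)$ in absolute value. The leading eigenvector $\B u$ can be signed so that $\langle\B u,\B1\rangle=(1-o(1))\sqrt s$.

The padded matrix $t\B A$ has gap $(2-o(1))\gamma$. Its entries are at most $t\le L$ in absolute value, and its squared row norms are at most $3t^2\pi s\le\gamma^2\mu\le R^2$. Finally, take $k=\lceil3/\nu\rceil$. The vector $\B A^k\B1/\lambda_1(\B A)^k$ has maximum norm at most $4^k$, and it is within Euclidean distance $1$ of $\langle\B u,\B1\rangle\B u$. So $\|\B u\|_\infty=O(s^{-1/2})$.\qed

\subsection{Proof of Lemma \ref{lem:moment}}

As in \citet{DMW23}, we discard a rare event inside the planted block. We define that event through likelihood ratios and group the terms by vertex sets, which allows general laws and polynomially large $k$.

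Put $\varrho=s/m$. For $V\subseteq[m]$ of size $v\le k$, let $\LR_V$ be the product of the likelihood ratios over the pairs $i\le j$ in $V$, and put $\xi_V=\varrho^{a_vv}\E_\QQ\LR_V^{a_v}$. Then $\xi=\sum_{1\le|V|\le k}\xi_V$. Define $\LR_K$ in the same way. Let $\mathcal E$ be the event that $\LR_V\le\varrho^{-|V|}$ for all $V\subseteq K$ with $1\le|V|\le k$. Since $\PP(V\subseteq K)\le\varrho^{|V|}$,
\[
\PP(\mathcal E^c)\le\sum_V\varrho^{|V|}\,\E_\QQ\big[\LR_V\ind\{\LR_V>\varrho^{-|V|}\}\big]\le\xi .
\]

The Hoeffding decomposition splits $L^2(\QQ)$ into orthogonal components indexed by sets of pairs. Let $\Pi_V$ project onto the components whose pairs cover exactly the vertex set $V$. A function of the observations in $K\times K$ is annihilated by $\Pi_V$ unless $V\subseteq K$. Similarly, a statistic of order at most $k$ is annihilated by $\Pi_V$ when $|V|>k$.

Put $g_K=\LR_K\ind_{\mathcal E}$ and $g=\E_Kg_K$, so that $\E_\PP[f\ind_{\mathcal E}]=\E_\QQ[fg]$. Let $V\subseteq K$ have size $v\in[1,k]$. The conditional expectation of $g_K$ given the observations in $V\times V$ lies between $0$ and $\LR_V\ind\{\LR_V\le\varrho^{-v}\}$. Averaging over $K$ with the triangle inequality gives
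\[
\|\Pi_Vg\|^2_{L^2(\QQ)}\le\varrho^{2v}\,\E_\QQ\big[\LR_V^2\ind\{\LR_V\le\varrho^{-v}\}\big]\le\xi_V .
\]
Also $\Pi_Vg=0$ if $V\not\subseteq[m]$ or $|V|>s$.

Subtract a constant so that $\E_\QQ f=0$. If $f$ has order at most $k$, or if $k=s$, the Cauchy--Schwarz inequality gives $|\E_\PP[f\ind_{\mathcal E}]|\le\sqrt\xi\,\sd_\QQ f$. On the other hand,
\[
\big|\E_\PP[f\ind_{\mathcal E}]-\PP(\mathcal E)\E_\PP f\big|=\big|\E_\PP[(f-\E_\PP f)\ind_{\mathcal E^c}]\big|\le\sqrt\xi\,\sd_\PP f .
\]
Since $\PP(\mathcal E)\ge1/2$, the lemma follows.\qed

\subsection{Proof of Proposition \ref{prop:dks}}

Decreasing $\nu$ if necessary, assume that $\Delta\ge d^\nu$. Keep $m$, $\pi$ and $t$ from Appendix~\ref{app:lower}; now $\pi\le1/2$. Fix $\alpha\in(\varphi,\varphi+\nu)$ with $\alpha-1<\beta(\varphi-1)$. Put $q=d^{\alpha-1}$ and $q'=p\pi=s^{\varphi-1+o(1)}$, so that $q=o(q')$. Consider an instance of the conjecture on $m$ vertices, with ambient density $q$ and a possible planted set $K$ of size $s$ and density $q'$.

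Extend the input to a graph $\B G$ on $[d]$ by adding each new edge with probability $q$. Draw an independent $\B G'\sim G(d,q)$, and put $\B M=t(\B G-\B G')$. In the null case, the law of $\B M$ is invariant under permutations of the coordinates.

In the planted case, $\B M$ has the law of an observation from our model, with zero diagonal. Outside $K\times K$, take $\Ms=\B0$ and noise equal to $t$ or $-t$ with probability $q(1-q)/p$ each. Its variance is at most $2t^2q/p$. This is at most $\sigma^2$, because $pd\sigma_1^2/t^2=d^{\varphi+o(1)}$. Inside $K\times K$, take zero noise and $\Ms=t\B A$. Here $A_{i,j}$ equals $1$ with probability $q'(1-q)/p$, equals $-1$ with probability $q(1-q')/p$, and is zero otherwise.

By Lemma~\ref{lem:block}, this $\Ms$ is in the class with probability $1-o(1)$. The test in the proof of Theorem~\ref{thm:lower}(b) would then turn a successful estimator into a polynomial-time test with vanishing error, contrary to the conjecture.\qed

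\end{document}
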